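\documentclass{article}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title{Forward-backward SDEs with discontinuous coefficients and Markowitz's problem with nonlinear wealth equations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\textbf{Abstract.} We study fully coupled Markovian forward-backward stochastic differential equations whose coefficients may be discontinuous in every variable. The forward coefficients and the terminal function are bounded, the generator has linear growth, and the Filippov regularization of the diffusion coefficient is uniformly elliptic. When the backward component is scalar, we prove that a weak solution in Filippov's sense exists on every time interval. The diffusion coefficient may depend on $Z$ without any monotonicity, smallness or invertibility condition. For systems the same holds under a diagonal growth condition and a convexity condition, and the latter cannot be dropped. As an application, in a nondegenerate Markovian market we solve the forward-backward equation of the dual method for Markowitz's problem, with its budget constraint, for Lipschitz wealth equations which need be neither smooth nor convex.

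\section{Introduction}

The dual method of Ji \cite{ji} reduces mean-variance portfolio selection with a nonlinear wealth equation and bankruptcy prohibition to a forward-backward stochastic differential equation (FBSDE). Its forward coefficients are the derivatives of the wealth drift. Taxes and a higher borrowing rate create kinks in this drift, and then the forward diffusion coefficient is a discontinuous function of $Z$. Solving FBSDEs with discontinuous coefficients is posed as an open problem in \cite[Section 5]{ji}. Convex duality gives the solution for a convex, piecewise linear wealth equation \cite{jjs}. For non-convex wealth equations, necessary conditions are derived in \cite{jp}.

The two classical approaches to FBSDEs do not reach such equations. The continuation method \cite{hp} needs monotonicity. The four step scheme \cite{mpy} needs smooth coefficients, and its first step assumes that the algebraic equation
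\begin{equation}
z=p\,\sigma(t,x,y,z) \tag{1.1}
\end{equation}
has a unique smooth solution $z=z(t,x,y,p)$. Weak solutions are constructed in \cite{am,dg} when $\sigma$ is free of $Z$. Ma, Zhang and Zheng \cite{mzz} allow $\sigma$ to depend on $Z$, provided that a suitably compact sequence of approximate solutions is available. Wang and Zhang \cite{wz} avoid (1.1) by changing the formulation of the FBSDE. Discontinuous coefficients are treated in \cite{cmy,lmt,nx}, but not a discontinuity of $\sigma$ in $Z$. The general results of \cite{lmt,nx} take $\sigma$ free of $(Y,Z)$.

In this paper we solve the problem for uniformly elliptic Markovian equations with a scalar backward component. Under the bounds described in the abstract, a weak solution in Filippov's sense always exists (Theorem 4.2 and Corollary 4.3). The coefficients are only Borel functions, and (1.1) may have many solutions, or none before regularization. For systems we give a sufficient condition, and an unsolvable example with two backward components.

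The proof has two parts. First, we show that an almost everywhere solution of a linear parabolic equation with measurable coefficients, if it is a limit of classical solutions of uniformly parabolic equations, obeys It\^o's formula along a suitable diffusion. This is a probabilistic counterpart of the relations between pointwise, viscosity and good solutions in \cite{je,cks}. One step resembles the Poincar\'e inequality for solutions in \cite{ek}. Second, we select connected sets of solutions of (1.1) by degree theory, in the spirit of Kinoshita's essential components \cite{ki}. The selection must in general jump. We place its jumps on surfaces so rough in $x$ that no solution can follow them on a set of positive measure.

Section 2 states the equations and the assumptions. Section 3 proves the It\^o formula, and Section 4 proves the existence theorem. Section 5 returns to Markowitz's problem, and Section 6 lists what remains open.

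\section{Problem formulation}

\subsection{The equations}

Let $W$ be a $d$-dimensional Brownian motion and $T>0$. We look for a process $\Theta=(X,Y,Z,\gamma)$ with values in $R^n\times R^m\times R^{m\times d}\times R^l$ such that
\begin{equation}
\left\{
\begin{array}{l}
dX(t)=b(t,\Theta(t))dt+\sigma(t,\Theta(t))dW(t),\qquad X(0)=x_0,\\
-dY(t)=f(t,\Theta(t))dt-Z(t)dW(t),\qquad Y(T)\in G(X(T)),\\
\gamma(t)\in K(t,X(t),Y(t),Z(t))\qquad dt\otimes dP\text{-a.e.}
\end{array}
\right. \tag{2.1}
\end{equation}
The variable $\gamma$ carries the discontinuities in $(y,z)$. We assume:

(H1) $b,\sigma,f$ are Borel in $(t,x,y,z,\gamma)$ and continuous in $(y,z,\gamma)$.

(H2) $K$ and $G$ have nonempty compact convex values. $K$ has a Borel graph and is upper semicontinuous in $(y,z)$ for each $(t,x)$. $G$ is bounded and upper semicontinuous.

(H3) There is $L\geq1$ such that, whenever $\gamma\in K(t,x,y,z)$, we have $|b|\leq L$, $L^{-1}I\leq\sigma\sigma^\top\leq LI$, and
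\begin{equation}
f=F+z\eta\quad\text{for some }F\in R^m,\ \eta\in R^d\text{ with }|F|\leq L(1+|y|),\ |\eta|\leq L. \tag{2.2}
\end{equation}
For $m=1$, (2.2) just means $|f|\leq L(1+|y|+|z|)$.

\begin{definition}
A weak solution of (2.1) consists of a filtered probability space, a Brownian motion $W$ of its filtration, continuous adapted processes $X,Y$, and progressively measurable processes $Z,\gamma$, such that $E\int_0^T|Z|^2dt<\infty$ and (2.1) holds.
\end{definition}

No orthogonal martingale is allowed in the backward equation.

\begin{example}
Filippov solutions.

Let $c=(b,\sigma,f)$ be a Borel function of $(t,x,y,z)$, locally bounded in $(y,z)$. Its Filippov regularization \cite{fi} is
\[
K(t,x,y,z)=\bigcap_{\varepsilon>0}\ \bigcap_{|N|=0}\overline{\mathrm{conv}}\ c\big(t,x,B_\varepsilon(y,z)\setminus N\big).
\]
Let $G$ be defined in the same way from a bounded Borel function $g(x)$. Then (H2) holds. The graph of $K$ is Borel because its support function is a limit of essential suprema. Take the three components of $\gamma\in K$ as the coefficients in (2.1). We call the resulting solutions Filippov solutions. At points of continuity, $K=\{c\}$ and $G=\{g\}$.
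\end{example}

\begin{example}
Regularization is necessary.

Let $n=m=d=1$, $b=0$ and $g=\varphi:=\arctan$. Put $\sigma=2$ if $z\leq\frac32\varphi'(x)$, $\sigma=1$ otherwise, and $f=-\frac12\varphi''(x)\sigma^2$. For a solution with these literal coefficients, $Y-\varphi(X)$ is a martingale which vanishes at $T$. Hence $Z=\varphi'(X)\sigma$, and this contradicts both possible values of $\sigma$.
\end{example}

\subsection{The algebraic relation}

Write $\zeta=(t,x)$ and $w=(y,p)\in R^m\times R^{m\times n}$. The solutions of (1.1) are replaced by the compact set
\[
\Gamma(\zeta,w)=\{(z,\gamma):\ \gamma\in K(\zeta,y,z),\ z=p\,\sigma(\zeta,y,z,\gamma)\}.
\]
By (H1)--(H3), $\Gamma$ has a Borel graph and is upper semicontinuous in $w$. Our last assumption is void for a scalar backward equation.

(H4) Either $m=1$, or each connected component of each $\Gamma(\zeta,w)$ has a convex image under $(z,\gamma)\mapsto(b,\sigma\sigma^\top,f)(\zeta,y,z,\gamma)$.

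For instance, (H4) holds for any $m$ if $\sigma$ is free of $\gamma$, the solution set of (1.1) is totally disconnected, and $b,f$ are affine in $\gamma$. This allows arbitrary Borel drifts in Example 2.2.

\section{An It\^o formula for almost everywhere solutions}

Fix $\kappa\geq1$. Let $\mathcal A$ be the compact convex set of triples $\alpha=(a,\beta,F)$ with $a$ symmetric, $\kappa^{-1}I\leq a\leq\kappa I$, $|\beta|\leq\kappa$ and $|F|\leq\kappa$. For $R^m$-valued $v$ put
\[
\mathcal L^\alpha v=\tfrac12a:D^2v+Dv\,\beta+F .
\]
Call $v\in C^{1,2}([0,T)\times R^n)$ \emph{regular} if $v_t+\mathcal L^\alpha v=0$ for some Lipschitz function $\alpha(t,x)$ with values in $\mathcal A$. Let $\mathcal S$ be the set of locally uniform limits of regular functions on $[0,T)\times R^n$. An $\mathcal A$-\emph{process} is an It\^o process in $R^n$ whose covariance rate and drift obey the above bounds on $a$ and $\beta$. We write
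\[
Q_r(t,x)=[t,t+r^2]\times\bar B_r(x),\qquad \rho((t,x),(\bar t,\bar x))^2=|t-\bar t|+|x-\bar x|^2 .
\]

We use four known estimates. In the first two, $X$ is an $\mathcal A$-process started at $(t,x)$, $t+r^2\leq T$, and the constants depend only on $n,\kappa,T$ and on $\delta$ where it appears.

(E1) \cite[Chapter 2]{k80} For Borel $\phi$, $E\int_t^{t+r^2}|\phi(s,X(s))|ds\leq Cr^{n/(n+1)}\|\phi\|_{L^{n+1}}$.

(E2) \cite[Section 3]{k12} For every $\delta>0$ there is $c>0$ such that $E\int_t^{t+r^2}1_A(s,X(s))ds\geq cr^2$ for every Borel $A\subset Q_r(t,x)$ with $|A|\geq\delta|Q_r|$.

(E3) \cite{ks} A locally uniformly bounded family of regular functions is equicontinuous on compact subsets of $[0,T)\times R^n$.

(E4) \cite{wa}, \cite[Proposition 3.1]{da} For each compact $\mathcal D\subset(0,T)\times R^n$ there is $r_0>0$ with the following property. Let $H_M(v)$ be the set of $\zeta=(t,x)\in\mathcal D$ for which some $p$ satisfies
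\begin{equation}
|v(\bar\zeta)-v(\zeta)-p(\bar x-x)|\leq M\rho(\bar\zeta,\zeta)^2\quad\text{for all }\bar\zeta=(\bar t,\bar x)\in Q_{r_0}(\zeta). \tag{3.1}
\end{equation}
Then $|\mathcal D\setminus H_M(v)|\to0$ as $M\to\infty$, uniformly over any locally uniformly bounded family of regular functions.

\textbf{Remark.} Estimate (E2) is usually stated for $A$ in the later half of a cylinder. To obtain our form, discard a short initial time interval, cut the rest into dyadic time slabs, and rescale time and space separately. The result cited in (E4) concerns a bounded supersolution of Pucci's parabolic equation with bounded right-hand side. It says that such a function is touched from below by a paraboloid of opening $M$, at earlier times, outside an interior set of measure at most $CM^{-\varepsilon}$. Since $(\partial_t+\frac12a:D^2)e^{\pm v_i}\geq-Ce^{\pm v_i}$, it applies to $-e^{\pm v_i}$ after time reversal. Concavity of the logarithm then gives (3.1).

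\begin{lemma}
Let regular functions $v^k$ converge locally uniformly to $v$.

(i) For a.e. $\zeta=(t,x)$ there is a polynomial $P_\zeta(\bar t,\bar x)$, the sum of a linear function of $\bar t$ and a quadratic function of $\bar x$, with $v(\bar\zeta)=P_\zeta(\bar\zeta)+o(\rho(\bar\zeta,\zeta)^2)$ for $\bar t\geq t$. Its derivatives at $\zeta$ are denoted by $v_t,Dv,D^2v$.

(ii) Up to a null set, $(0,T)\times R^n$ is a countable union of compact sets on each of which $(v,Dv)$ is Lipschitz in $x$. If $Dv=0$ a.e., then $D^2v=0$ a.e.

(iii) $Dv^k\to Dv$ locally in measure.
\end{lemma}

The proof is in Appendix A. All derivatives of functions in $\mathcal S$ are understood in this pointwise sense.

\begin{lemma}
In Lemma 3.1 let $v^k_t+\mathcal L^{\alpha^k}v^k=0$, and let $A(\zeta)$ be the set of cluster points of $\alpha^k(\zeta)$. Then, for a.e. $\zeta$,
\[
-v_t(\zeta)\in\mathrm{conv}\{\mathcal L^\alpha v(\zeta):\alpha\in A(\zeta)\}.
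\]
\end{lemma}

\textbf{Proof.} For a linear functional $\ell$ of $\alpha$ put $h_j^\ell=\sup_{k\geq j}\ell(\alpha^k)$. Almost every $\zeta=(t,x)$ is a Lebesgue point, for the cylinders $Q_r(\zeta)$, of all these bounded functions. Indeed, it suffices to consider a countable dense set of $\ell$. Fix such a point at which $P=P_\zeta$ exists. Fix $e\in R^m$ and take $\ell(\alpha)=e\cdot\mathcal L^\alpha v(\zeta)$.

Let $X^k$ be the diffusion with coefficients $(a^k,\beta^k)$ started at $\zeta$, and let $\tau$ be its exit time from $Q_r(\zeta)$. For small $r$, Doob's inequality gives $cr^2\leq E(\tau-t)\leq r^2$. For $k\geq j$, It\^o's formula and (E1) give
\begin{align*}
E\,e\cdot\big[(P-v^k)(\tau,X^k(\tau))-(P-v^k)(\zeta)\big]
&=E\int_t^\tau e\cdot(P_t+\mathcal L^{\alpha^k}P)(s,X^k(s))ds\\
&\leq\big(e\cdot v_t(\zeta)+h_j^\ell(\zeta)\big)E(\tau-t)+o(r^2),
\end{align*}
where $o(r^2)$ is uniform in $k$. The left side is at least $-o(r^2)-2|e|\sup_{Q_r(\zeta)}|v^k-v|$. Let $k\to\infty$, then $r\to0$, and then $j\to\infty$. We get $e\cdot v_t(\zeta)+\max_{A(\zeta)}\ell\geq0$. Since $e$ is arbitrary, the assertion follows by separation. $\blacksquare$

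The coefficients in the next lemma need have no relation to those of the regular functions which approximate $v$.

\begin{lemma}
Let $v\in\mathcal S$, and let $\alpha=(a,\beta,F)$ be a Borel $\mathcal A$-valued function with $v_t+\mathcal L^\alpha v=0$ a.e. For each $x_0$ there is an $\mathcal A$-process $X$ on $[0,T]$, with $X(0)=x_0$, covariance rate $a(t,X)$ and drift $\beta(t,X)$, such that
\[
N(t)=v(t,X(t))+\int_0^tF(s,X(s))ds
\]
is a local martingale on $[0,T)$.
\end{lemma}

\textbf{Proof.} Fix a small $\varepsilon>0$. The laws of $\mathcal A$-processes started at $(0,x_0)$ are tight. By (E1) and the theorems of Lusin and Egorov, there are a compact $\mathcal D\subset(0,T)\times R^n$ and $r\in(0,1)$ with the following properties. Every such process spends expected time at most $\varepsilon$ outside $\mathcal D$. For each $\zeta\in\mathcal D$, the equation holds at $\zeta$, the cylinder $Q_r(\zeta)$ ends before $T$, and
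\[
|v-P_\zeta|\leq\varepsilon\rho(\cdot,\zeta)^2\text{ on }Q_r(\zeta),\qquad
|\alpha-\alpha(\zeta)|\leq\varepsilon\text{ on }\mathcal D\cap Q_r(\zeta),\qquad r|D^2v(\zeta)|\leq\varepsilon .
\]
Next choose $h<r^2$ and $R$ such that, with probability at least $1-\varepsilon$, every such process stays in $B_R$ and oscillates by less than $r$ on all intervals of length $h$. Call this the good event. Finally choose a regular $v^0$, with coefficients $\alpha^0$, such that $|v^0-v|\leq\varepsilon h$ on $[0,T-\varepsilon]\times B_R$.

On a Brownian space construct $X^\varepsilon$ by alternating two phases, using $a^{1/2}$ as diffusion matrix. In phase 1, follow $\alpha^0$ until $(t,X^\varepsilon(t))$ hits $\mathcal D$, say at $\zeta$. In phase 2, follow the constant triple $\alpha(\zeta)$ for time $h$. There are at most $T/h+1$ phases of each kind. Let $\alpha^\varepsilon(t)$ be the triple in use at time $t$. Phase 1 takes place outside $\mathcal D$, so
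\begin{equation}
E\int_0^T|\alpha^\varepsilon(t)-\alpha(t,X^\varepsilon(t))|dt\leq C\varepsilon . \tag{3.2}
\end{equation}

Apply It\^o's formula to $v^0$ in phase 1 and to $P_\zeta$ in phase 2. This writes $v(t,X^\varepsilon(t))+\int_0^tF^\varepsilon ds$ as a continuous local martingale plus an error. Consider the good event and times up to $T-\varepsilon$. Each phase 1 contributes at most $2\varepsilon h$ to the error. A phase 2 starting at time $\tau$ contributes at most
\[
\varepsilon\Big(h+\sup_{s\leq h}|X^\varepsilon(\tau+s)-X^\varepsilon(\tau)|^2\Big)+\kappa\varepsilon h,
\]
whose expectation is at most $C\varepsilon h$. Thus the error tends to zero in probability, uniformly on compact subsets of $[0,T)$.

Let $X^\varepsilon\to X$ in law along a sequence. Estimate (E1) passes to the limit. Approximating by continuous functions, we see that $\int_0^\cdot\phi(s,X^\varepsilon)ds$ converges in law to $\int_0^\cdot\phi(s,X)ds$, jointly with $X^\varepsilon$, for any finite collection of bounded Borel $\phi$. Put $M=X-\int_0^\cdot\beta(s,X)ds$. By (3.2), the processes $M$, $MM^\top-\int_0^\cdot a(s,X)ds$ and $N$ are limits in law, jointly with $X$, of continuous local martingales. So they are local martingales in the filtration of $X$ \cite[Section IX.1]{js}. $\blacksquare$

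The filtration of $X$ need not have the martingale representation property. To identify $N$ we need a lower bound for the gradient. For scalar $v$ put
\[
\omega(\zeta,r)=\sup\{|v(\bar\zeta)-v(\zeta)|:\bar\zeta\in Q_r(\zeta),\ \bar t<T\}.
\]

\begin{lemma}
Let $v\in\mathcal S$ be scalar and bounded, and let $T'<T$. There is $J\geq1$, with $4\|v\|_\infty^2/J^2<T-T'$, for which the following holds. If $\lambda\geq J^2$, $t\leq T'$, $r>0$, $\omega(\zeta,r)=\lambda r$, and $\omega(\zeta,R)\leq\lambda R$ for all $R\geq r$, then
\[
\big|Q_{Jr}(\zeta)\cap\{|Dv|\geq\lambda/J\}\big|\geq r^{n+2}/J .
\]
\end{lemma}

\textbf{Proof.} Note that $r\leq2\|v\|_\infty/\lambda$, so $Q_{Jr}(\zeta)$ ends before $T$. Suppose that the assertion fails for all large $J=j$, at $(\zeta_j,r_j,\lambda_j)$. Put
\[
v_j(s,x)=\frac{v(t_j+r_j^2s,\,x_j+r_jx)-v(\zeta_j)}{\lambda_jr_j}.
\]
Then $|v_j|\leq\max(1,\sqrt s,|x|)$, $v_j(0,0)=0$, $\sup_{Q_1(0,0)}|v_j|=1$, and $Dv_j\to0$ locally in measure.

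The same rescaling turns a regular function with coefficients $(a,\beta,F)$ into a regular function with coefficients $(a,r_j\beta,r_jF/\lambda_j)$. By Lemma 3.1(iii) we can therefore find regular functions $\tilde v_j$ on $[0,2)\times R^n$, whose coefficients $\beta,F$ tend to zero uniformly, such that $\tilde v_j-v_j\to0$ locally uniformly and $D\tilde v_j\to0$ locally in measure. By (E3), a subsequence converges to a nonconstant function $v_\infty$ of linear growth.

Lemma 3.1 gives $Dv_\infty=0$ and $D^2v_\infty=0$ a.e. Lemma 3.2 then gives $\partial_sv_\infty=0$ a.e. Apply Lemma 3.3 with $\alpha=(I,0,0)$. It shows that $v_\infty(s,B(s))$ is a local martingale for a Brownian motion $B$, and it is a martingale by the growth bound. Hence $v_\infty$ is given by the heat semigroup and is smooth for $0<s<2$. Its derivatives vanish, so it is constant. This is a contradiction. $\blacksquare$

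\begin{theorem}
In Lemma 3.3 suppose that $v$ is bounded and $a=\sigma\sigma^\top$ for a Borel $R^{n\times d}$-valued function $\sigma$. Then, on an extension of the probability space, there is a $d$-dimensional Brownian motion $W$ such that
\begin{align*}
dX(t)&=\beta(t,X(t))dt+\sigma(t,X(t))dW(t),\\
dv(t,X(t))&=-F(t,X(t))dt+(Dv\,\sigma)(t,X(t))dW(t),\qquad t<T,
\end{align*}
and $E\int_0^T|Dv(t,X(t))|^2dt<\infty$.
\end{theorem}

\textbf{Proof.} The first equation is the usual representation of the martingale part of $X$. The extension can be taken to be a path space on which $N$ remains a bounded martingale. We may treat each component separately, so let $v$ be scalar. Write $N=N(0)+\int U\,dW+N^\perp$, where $N^\perp$ is continuous and orthogonal to $W$.

(1) \emph{The absolutely continuous part.} By (E1), for a.e. $t$ the expansion of Lemma 3.1(i) holds at $(t,X(t))$ almost surely. Put $p=Dv(t,X(t))$. The local martingale $N(t+s)-N(t)-p\int_t^{t+s}\sigma dW$ is $o(\sqrt h)$ in probability, uniformly in $s\leq h$. Hence its quadratic variation
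\[
\int_t^{t+h}|U-p\sigma|^2ds+\langle N^\perp\rangle(t+h)-\langle N^\perp\rangle(t)
\]
is $o(h)$ in probability. By Lebesgue's differentiation theorem, $U=Dv\,\sigma$ a.e., and $d\langle N^\perp\rangle$ is singular with respect to $dt$. In particular $E\int_0^T|Dv(t,X)|^2dt<\infty$. It remains to prove that $N^\perp=0$.

(2) \emph{Points of bounded slope.} Let $\lambda\geq1$. Suppose that, at a stopping time $\tau$, we have $\omega((\tau,X(\tau)),R)\leq\lambda R$ for all $R>r$. Let $r\geq0$ and $0\leq h<T-\tau$ be $\mathcal F_\tau$-measurable. Then
\[
|N(\tau+h)-N(\tau)|\leq\lambda\max\big(r,\sqrt h,|X(\tau+h)-X(\tau)|\big)+\kappa h,
\]
and therefore
\begin{equation}
E[\langle N\rangle(\tau+h)-\langle N\rangle(\tau)\mid\mathcal F_\tau]\leq C\lambda^2(r^2+h). \tag{3.3}
\end{equation}
The set $\Sigma_\lambda=\{\zeta:\omega(\zeta,R)\leq\lambda R\text{ for all }R>0\}$ is relatively closed. Apply (3.3) with $r=0$ at the first visit to $\Sigma_\lambda$ after $s$. For $s<t<T$ we obtain
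\[
E\Big[\int_s^t1_{\Sigma_\lambda}d\langle N\rangle\ \Big|\ \mathcal F_s\Big]\leq C\lambda^2(t-s).
\]
So $C\lambda^2t-\int_0^t1_{\Sigma_\lambda}d\langle N\rangle$ is a continuous submartingale of finite variation, and hence is nondecreasing. Together with (1), this gives $\int1_{\Sigma_\lambda}d\langle N^\perp\rangle=0$.

(3) \emph{The remaining points.} Fix $T'<T$, take $J$ from Lemma 3.4, and let $\lambda\geq J^2$. For $\varepsilon>0$ the set
\[
O_\varepsilon=\{\zeta:t\leq T',\ \omega(\zeta,r)\geq\lambda r\text{ for some }r\geq\varepsilon\}
\]
is closed. For $\zeta\in O_\varepsilon$ let $r(\zeta)$ be the largest such $r$. It satisfies the hypotheses of Lemma 3.4.

Put $\tau_0'=0$. Let $\tau_i$ be the first visit to $O_\varepsilon$ at or after $\tau_{i-1}'$, and put $r_i=r(\tau_i,X(\tau_i))$ and $\tau_i'=\tau_i+J^2r_i^2$. Finitely many of the intervals $[\tau_i,\tau_i')$ cover all visits to $O_\varepsilon$, and they are disjoint. By (3.3), and then by Lemma 3.4 and (E2) under the conditional law,
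\[
E[\langle N\rangle(\tau_i')-\langle N\rangle(\tau_i)\mid\mathcal F_{\tau_i}]\leq C\lambda^2r_i^2
\leq C'E\Big[\int_{\tau_i}^{\tau_i'}|Dv|^21_{\{|Dv|\geq\lambda/J\}}dt\ \Big|\ \mathcal F_{\tau_i}\Big].
\]
The constants depend on $J$, but not on $\lambda$ or $\varepsilon$. As $\varepsilon\downarrow0$, the sets $O_\varepsilon$ eventually contain every point with $t\leq T'$ outside $\Sigma_\lambda$. Summing over $i$ and using (2), we find
\[
E\langle N^\perp\rangle(T')\leq C'E\int_0^T\big(|Dv|^21_{\{|Dv|\geq\lambda/J\}}\big)(t,X(t))dt .
\]
By (1), the right side tends to zero as $\lambda\to\infty$. $\blacksquare$

\section{Existence of solutions}

We first construct the rough function mentioned in the introduction. Let $e_i(s)\in\{0,1\}$ be the parity of $\lfloor2^is\rfloor$, and put
\[
\theta(s)=\sum_{j\geq1}3^{-j}e_{2j}(s).
\]
This function is not Lipschitz on any set $A$ of positive measure. Indeed, we may assume that $A$ is bounded. The map $T_j$ which flips the digit $e_{2j}$ preserves Lebesgue measure, and $|A\cap T_j^{-1}A|\to|A|$ by approximation with dyadic intervals. But $T_j$ moves $s$ by $4^{-j}$ and changes $\theta$ by $3^{-j}$.

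Call $w$ \emph{free at} $\zeta=(t,x)$ if no coordinate of $w$ differs from $\theta(x_1)$ by a dyadic rational. Lemma 3.1(ii) and Fubini's theorem show that
\begin{equation}
\text{for every }u\in\mathcal S,\quad (u,Du)(\zeta)\text{ is free at }\zeta\text{ for a.e. }\zeta. \tag{4.1}
\end{equation}

\begin{lemma}
Assume (H1)--(H3). There are nonempty compact connected sets $C(\zeta,w)\subset\Gamma(\zeta,w)$ with the following properties.

(i) For every Lebesgue measurable $w(\cdot)$, the map $\zeta\mapsto C(\zeta,w(\zeta))$ has a measurable graph.

(ii) If $w$ is free at $\zeta$, $w_k\to w$ and $c_k\in C(\zeta,w_k)$, then $(c_k)$ is bounded and its cluster points belong to $C(\zeta,w)$.
\end{lemma}

\textbf{Proof.} (1) \emph{An index.} A Borel set with nonempty compact sections has a Borel selection, so $K$ has one. Mollify it in $(y,z)$ at scale $\varepsilon\leq1$, and call the result $k_\varepsilon$. Let $\tilde\sigma$ be the projection of $\sigma$ onto a ball containing all matrices allowed by (H3). Put
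\[
\Phi^\varepsilon_{\zeta,w}(z,\gamma)=\big(p\,\tilde\sigma(\zeta,y,z,\gamma),\ k_\varepsilon(\zeta,y,z)\big).
\]
Fix $\zeta$ and a bounded cube $Q$ in the space of $w$, and write $\Gamma(Q)=\bigcup_{w\in\bar Q}\Gamma(\zeta,w)$. This set is compact.

The fixed points of $s\Phi^\varepsilon_{\zeta,w}$ are bounded uniformly in $s\in[0,1]$, $\varepsilon$ and $w\in\bar Q$: first $z$ is bounded, and then $\gamma$. By (H2), the fixed points of $\Phi^\varepsilon_{\zeta,w}$ lie in any given neighbourhood of $\Gamma(Q)$ when $\varepsilon$ is small.

Let $U$ be a bounded open set with $\partial U\cap\Gamma(Q)=\emptyset$. By homotopy invariance, the Brouwer degree $\deg(I-\Phi^\varepsilon_{\zeta,w},U,0)$ is independent of $w\in\bar Q$ and of small $\varepsilon$. Denote it by $i(Q,U)$. This index has the additivity and excision properties of the degree. It equals $1$ if $U\supset\Gamma(Q)$, and it does not change when $Q$ is replaced by a subcube.

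(2) \emph{The selection.} Partition the space of $w$ into half-open dyadic cubes of side $2^{-j}$, $j\geq0$, translated by $\theta(x_1)(1,\dots,1)$. For such a cube $Q$, consider the closed dyadic cubes of side $2^{-j}$ in the space of $(z,\gamma)$ which meet $\Gamma(Q)$. Let $V(Q)$ be the interior of their union. It contains $\Gamma(Q)$ and has finitely many components. Moreover $V(Q')\subset V(Q)$ when $Q'$ is a child of $Q$. All possible components belong to one countable family of sets, which we enumerate.

For $j=0$, the indices of the components of $V(Q)$ add up to $1$. Let $U(Q)$ be the first component with nonzero index. Suppose that $U(Q)$ has been chosen and $Q'$ is a child of $Q$. The components of $V(Q')$ contained in $U(Q)$ cover $U(Q)\cap\Gamma(Q')$. Their indices therefore add up to $i(Q,U(Q))\neq0$. Let $U(Q')$ be the first of them with nonzero index.

Let $Q_j(w)$ be the cube of level $j$ containing $w$, and define
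\[
C(\zeta,w)=\bigcap_{j\geq0}\overline{U(Q_j(w))}.
\]
This is a decreasing intersection of nonempty compact connected sets, so it is nonempty, compact and connected. It lies in $\Gamma(\zeta,w)$ by upper semicontinuity. If $w$ is free, it is interior to each $Q_j(w)$. Then $Q_j(w_k)=Q_j(w)$ for all large $k$, which proves (ii).

(3) \emph{Measurability.} Fix the level and the label of $Q$. The set of $\zeta$ for which $\Gamma(Q)$ meets a given compact set is a projection of a Borel set, so it is Lebesgue measurable. For fixed $U$, the index is the eventual value of the degrees at $\varepsilon=1,\frac12,\frac13,\dots$, with $w$ the centre of $Q$. These degrees are Borel in $\zeta$, because the degree is locally constant in the uniform topology. By induction, the countably valued map $\zeta\mapsto U(Q)$ is measurable. This proves (i). $\blacksquare$

\begin{theorem}
Assume (H1)--(H4). There is a bounded continuous function $u:[0,T)\times R^n\to R^m$ such that, for every $x_0$, equation (2.1) has a weak solution with
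\[
Y(t)=u(t,X(t))\quad(t<T),\qquad Z(t)=Du(t,X(t))\,\sigma(t,\Theta(t))\quad\text{a.e.}
\]
\end{theorem}

\textbf{Proof.} Let $\|G\|$ be a bound for $G$. Put $B=(1+\|G\|)e^{LT}$ and $\kappa=\max(L+L^{3/2},LB)$.

(1) \emph{An explicit scheme.} Fix $k$, and put $t_i=iT/k$ and $\delta=\sqrt{T/k}$. Let $u^k(T,\cdot)$ be the mollification at scale $1/k$ of a Borel selection of $G$. Suppose that $u^k(t_{i+1},\cdot)$ is known. For $t_i\leq t<t_{i+1}$ define $w^k=(y^k,p^k)$ by
\[
y^k(t,x)=u^k(t_{i+1},x),\qquad p^k(t,x)\mathbf e_j=\delta^{-1}\big[u^k(t_{i+1},x+\delta\mathbf e_j)-u^k(t_{i+1},x)\big],
\]
where $\mathbf e_j$ are the coordinate vectors. By the measurable selection theorem, choose $(z^k,\gamma^k)(\zeta)\in C(\zeta,w^k(\zeta))$ together with a decomposition $f=F^k+z^k\eta^k$ as in (2.2). Evaluate $b,\sigma,f$ at $(\zeta,y^k,z^k,\gamma^k)$, and set
\[
\tilde\alpha^k=(\sigma\sigma^\top,\ b+\sigma\eta^k,\ F^k).
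\]
Choose a smooth $\alpha^k$ with bounded derivatives which obeys the same bounds as $\tilde\alpha^k$, equals $(I,0,0)$ near $t_i$ and $t_{i+1}$, and satisfies $\int_{t_i}^{t_{i+1}}\int_{B_k}|\alpha^k-\tilde\alpha^k|\,dxdt\leq2^{-k}/k$. Let $u^k$ be the bounded classical solution of $u^k_t+\mathcal L^{\alpha^k}u^k=0$ on this time slab.

By the Feynman--Kac formula, $1+\sup|u^k|$ grows by at most the factor $1+LT/k$ on each slab. Hence $1+|u^k|\leq B$, $\alpha^k$ takes values in $\mathcal A$, and $u^k$ is regular. Also $\alpha^k-\tilde\alpha^k\to0$ a.e.

(2) \emph{The limit.} By (E3), a subsequence of $u^k$ converges locally uniformly to a bounded $u\in\mathcal S$. On $H_M(u^k)$, for large $k$, (3.1) gives
\[
|y^k-u^k|\leq M\delta^2,\qquad|(p^k-Du^k)\mathbf e_j|\leq3M\delta .
\]
By (E4) and Lemma 3.1(iii), $w^k\to(u,Du)$ a.e. along a further subsequence.

We also have
\begin{equation}
\mathrm{dist}(u(t,\bar x),G(x))\to0\quad\text{as }(t,\bar x)\to(T,x). \tag{4.2}
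\end{equation}
Indeed, given $\varepsilon>0$, the values of $u^k(T,\cdot)$ on a fixed small ball around $x$ lie within $\varepsilon$ of the convex set $G(x)$ for all large $k$. An $\mathcal A$-process started near $(T,x)$ ends in this ball with probability close to one. The Feynman--Kac formula now gives (4.2).

(3) \emph{Removal of the convex hull.} Fix $\zeta$ at which the above convergences, (4.1) and the conclusion of Lemma 3.2 hold. Write $C=C(\zeta,u(\zeta),Du(\zeta))$ and
\[
\Lambda(z,\gamma)=\tfrac12\sigma\sigma^\top:D^2u(\zeta)+Du(\zeta)\,b+f,
\]
with coefficients evaluated at $(\zeta,u(\zeta),z,\gamma)$. By Lemma 4.1(ii) and (H1), every cluster point of $\alpha^k(\zeta)$ has the form $\alpha=(\sigma\sigma^\top,b+\sigma\eta,F)$, with $(z,\gamma)\in C$ and $f=F+z\eta$. Since $z=Du\,\sigma$, we have $\mathcal L^\alpha u(\zeta)=\Lambda(z,\gamma)$. Lemma 3.2 gives
\[
-u_t(\zeta)\in\mathrm{conv}\,\Lambda(C).
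\]
If $m=1$, then $\Lambda(C)$ is an interval, because $C$ is connected. If $m>1$, then $C$ lies in one component of $\Gamma$, and the image of this component under $\Lambda$ is convex by (H4). In both cases there is $(z,\gamma)\in\Gamma(\zeta,u,Du)$ with $u_t(\zeta)+\Lambda(z,\gamma)=0$.

(4) \emph{The solution.} Outside a Borel null set, select such $(z,\gamma)$ and a decomposition (2.2) as Borel functions of $\zeta$. Then $\alpha=(\sigma\sigma^\top,b+\sigma\eta,F)$ satisfies $u_t+\mathcal L^\alpha u=0$ a.e. On the null set take $b=0$, $\eta=0$, $F=0$ and any fixed $\sigma$ with $\sigma\sigma^\top=I$. By (E1), an $\mathcal A$-process spends no time there.

Theorem 3.5 gives $X$ and a Brownian motion $\tilde W$, under a probability $\tilde P$, such that $Y=u(\cdot,X)$ and $Z=z(\cdot,X)=Du\,\sigma$ satisfy
\[
dX=(b+\sigma\eta)dt+\sigma d\tilde W,\qquad dY=-Fdt+Zd\tilde W .
\]
The limit $Y(T)=\lim_{t\uparrow T}Y(t)$ exists, and it belongs to $G(X(T))$ by (4.2). Since $\eta$ is bounded, $W=\tilde W+\int_0^\cdot\eta\,dt$ is a Brownian motion under an equivalent probability $P$. With $\gamma(t)=\gamma(t,X(t))$, the two equations become (2.1). Finally, $\int Zd\tilde W$ is bounded, so $\int_0^T|Z|^2dt$ has all moments under $\tilde P$. The density of $P$ is square integrable, and therefore $E\int_0^T|Z|^2dt<\infty$. $\blacksquare$

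\begin{corollary}
Let $m=1$, and let $b,\sigma,f$ be Borel functions of $(t,x,y,z)$. Suppose that $b$ is bounded, $|f|\leq L(1+|y|+|z|)$, and $\sigma$ takes values in a compact convex set of matrices of rank $n$. Let $g$ be bounded and Borel. Then, for every $T$ and $x_0$, the FBSDE with coefficients $(b,\sigma,f,g)$ has a weak Filippov solution.
\end{corollary}

Indeed, these bounds pass to the regularization in Example 2.2. The condition on $\sigma$ holds, for example, if $d=n$ and $\sigma$ is symmetric with eigenvalues in $[L^{-1},L]$.

The scalar case is the only one in which no condition like (H4) is needed.

\begin{theorem}
For $n=d=1$, $m=2$ and any $T>0$, there are bounded continuous coefficients with $b=0$ and $\sigma\geq1$, and with $K=\{0\}$ and $G=\{g\}$, for which (2.1) has no weak solution from any initial point.
\end{theorem}

The proof is in Appendix B. Adding zero components gives the same result for every $m\geq2$.

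\section{Markowitz's problem with a nonsmooth wealth equation}

Let an $R^k$-valued factor process solve $dS=\mu(t,S)dt+\nu(t,S)dW$, $S(0)=s_0$. Here $\mu,\nu$ are bounded, Borel, and uniformly Lipschitz in the factor. The case $k=0$, with deterministic market coefficients, is allowed. We denote wealth by $Y$, and suppose that
\begin{equation}
-dY(t)=h(t,S(t),Y(t),Z(t))dt-Z(t)dW(t). \tag{5.1}
\end{equation}
Let $\partial h$ be Clarke's generalized gradient in $(y,z)$, with elements $\gamma=(\gamma_0,\gamma_1)\in R\times R^{1\times d}$. It is the Filippov regularization of the gradient. We assume:

(M1) $h$ is Borel and uniformly Lipschitz in $(y,z)$, and $h(t,s,0,0)$ is nonnegative and bounded.

(M2) There is $\delta>0$ such that $\Sigma\Sigma^\top\geq\delta I$ for all $\gamma\in\partial h(t,s,y,z)$, where $\Sigma$ is the matrix obtained by placing the row $\gamma_1$ above $\nu(t,s)$.

For $k=0$, (M2) says that the marginal price of risk stays away from zero. The optimality system \cite[(4.2)]{ji} consists of (5.1) and
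\begin{equation}
\left\{
\begin{array}{l}
dq(t)=q(t)[\gamma_0(t)dt+\gamma_1(t)dW(t)],\qquad q(0)=1,\\
\gamma(t)\in\partial h(t,S(t),Y(t),Z(t)),\\
Y(T)=\frac12(-\lambda_2-\lambda_1q(T))^+ .
\end{array}
\right. \tag{5.2}
\end{equation}
For a constant $c$, let $\pi(c)$ be the initial value of the backward equation (5.1) with terminal value $c$.

\begin{theorem}
Assume (M1) and (M2). For all $\lambda_1>0$ and $\lambda_2<0$, the system (5.1)--(5.2) has a weak solution, and $Y\geq0$. If $\pi(0)<y<\pi(-\lambda_2/2)$, then $\lambda_1$ can be chosen so that $Y(0)=y$.
\end{theorem}

\textbf{Proof.} Put $X=(\log(\lambda_1q),S)$. The system takes the form (2.1), with $m=1$ and
\[
b=(\gamma_0-\tfrac12|\gamma_1|^2,\mu),\quad\sigma=\Sigma,\quad f=h,\quad K=\partial h,\quad G(x)=\{\tfrac12(-\lambda_2-e^{x_1})^+\}.
\]
Assumptions (H1)--(H4) hold, so Theorem 4.2 applies. The comparison theorem and $h(t,s,0,0)\geq0$ give $Y\geq0$.

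The function $u$ does not depend on $\lambda_1$, so $Y(0)=u(0,\log\lambda_1,s_0)$ is continuous in $\lambda_1$. The second moment of $\log q(T)$ is bounded uniformly in $\lambda_1$. Hence $E|Y(T)+\lambda_2/2|^2\to0$ as $\lambda_1\to0$, and $E|Y(T)|^2\to0$ as $\lambda_1\to\infty$. By the usual $L^2$ estimate for Lipschitz backward equations, $Y(0)$ tends to $\pi(-\lambda_2/2)$ and to $\pi(0)$ respectively. The intermediate value theorem finishes the proof. $\blacksquare$

If $h$ is convex, the verification argument of \cite[Theorem 4.6]{ji} shows that this solution minimizes the variance at its own expectation level. Without convexity it solves the first order conditions, and we do not claim that it is optimal.

\begin{example}
Taxes.

Let $k=0$ and $h=-r(t)y-z\vartheta(t)+\Psi(z\vartheta(t))$. Suppose that $r$ and $\vartheta$ are bounded and $|\vartheta|\geq\delta>0$. Let $\Psi$ be any Lipschitz tax schedule with $\Psi(0)=0$ and marginal rates in $[0,1-\delta]$. Then (M1) and (M2) hold. The schedule need not be convex. The choice $\Psi(x)=\alpha x^+$, $0\leq\alpha<1$, is the tax model of \cite{ji}.
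\end{example}

\begin{example}
A higher borrowing rate.

Consider the borrowing model of \cite{ji} with bounded deterministic coefficients: rates $r\leq R$, appreciation rates $b_S$, and a volatility matrix $\sigma_S$ with bounded inverse. Then $\gamma_1^\top=-\sigma_S^{-1}(b_S-\varrho\mathbf 1)$ for some $\varrho\in[r,R]$. So (M2) holds if $b_S(t)$ stays a fixed distance away from the segment $\{\varrho\mathbf 1:r(t)\leq\varrho\leq R(t)\}$.
\end{example}

\section{Concluding remarks}

For Markovian FBSDEs with a scalar backward component, uniform ellipticity and the bounds in (H2)--(H3) suffice for weak solvability, however discontinuous the coefficients are. Example 2.3 shows that Filippov's regularization is needed. Tanaka's equation, with $\sigma=\mathrm{sgn}(x)$, shows that weak solutions are needed. Theorem 4.4 shows that systems require a further condition. We make no claim about uniqueness.

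The result does not cover the general random coefficients of \cite{ji}, or degenerate markets. Theorem 4.2 cannot extend to arbitrary random coefficients as it stands, since $dX=-\mathrm{sgn}(X-W)dt+dW$, $X(0)=0$, has no solution when $\mathrm{sgn}(0)=1$. In Theorem 5.1 the expectation level is an output, which depends on $\lambda_2$. We have not shown that every feasible level is reached when the wealth equation is non-convex.

\vskip0.5cm
{\large Appendix A.}
\vskip0.2cm

\textbf{Proof of Lemma 3.1.} The slopes $p$ in (3.1) are bounded in terms of $M$, $r_0$ and a local bound for the function. Hence $H_M(v)$ is compact and contains $\limsup_kH_M(v^k)$. By (E4), $|\mathcal D\setminus H_M(v)|\to0$ as $M\to\infty$. It suffices to work with one component of $v$, on a compact piece $H$ of $H_M(v)$ whose $\rho$-diameter is less than $r_0/4$.

For $\zeta=(t,x)\in H$ let $p_\zeta$ be the slope in (3.1), and put $\ell_\zeta(\bar x)=v(\zeta)+p_\zeta(\bar x-x)$. Let $\zeta,\zeta'\in H$, and let $\bar\zeta=(\bar t,\bar x)$ be within distance $r_0/2$ of $H$. Comparing both affine functions with $v(t\vee t',\bar x)$ gives
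\begin{equation}
|\ell_\zeta(\bar x)-\ell_{\zeta'}(\bar x)|\leq M\big(\rho(\bar\zeta,\zeta)^2+\rho(\bar\zeta,\zeta')^2\big). \tag{A.1}
\end{equation}
Letting $\bar\zeta$ range over $\{t\}\times\bar B_{\rho(\zeta,\zeta')}(x)$, we get $|p_\zeta-p_{\zeta'}|\leq CM\rho(\zeta,\zeta')$. With (3.1), this proves the first assertion of (ii).

Near $H$ define $V(\bar\zeta)=\sup_{\zeta\in H}[\ell_\zeta(\bar x)-M\rho(\bar\zeta,\zeta)^2]$. By (A.1),
\[
|V(\bar\zeta)-\ell_\zeta(\bar x)|\leq M\rho(\bar\zeta,\zeta)^2\quad\text{for all }\zeta\in H.
\]
The function $V+M|\bar x|^2-M\bar t$ is continuous, convex in $\bar x$ and nonincreasing in $\bar t$. By the parabolic Alexandrov theorem \cite[Appendix 2]{k87}, every such function has a parabolic second order expansion at almost every point. Let $\zeta_0$ be such a point which is also a point of parabolic density of $H$. Each $\bar\zeta$ near $\zeta_0$ is within $o(\rho(\bar\zeta,\zeta_0))$ of some $\zeta\in H$ with $t\leq\bar t$. Therefore
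\[
|v(\bar\zeta)-V(\bar\zeta)|\leq2M\rho(\bar\zeta,\zeta)^2=o(\rho(\bar\zeta,\zeta_0)^2),
\]
which proves (i).

For $\zeta\in H\cap Q_r(\zeta_0)$, compare $\ell_\zeta$ with $P_{\zeta_0}(t,\cdot)$ on $B_{\varepsilon r}(x)$. This gives
\[
|p_\zeta-Dv(\zeta_0)-(x-x_0)^\top D^2v(\zeta_0)|\leq C\varepsilon r+o(r)/\varepsilon .
\]
If $Dv=0$ a.e., it follows that $D^2v(\zeta_0)=0$ at almost every density point $\zeta_0$. This completes (ii).

Finally, on $H_M(v^k)\cap H_M(v)$ and for $r\leq r_0$,
\[
|Dv^k-Dv|(\zeta)\leq C\Big(Mr+r^{-1}\sup_{Q_r(\zeta)}|v^k-v|\Big).
\]
Let $k\to\infty$, then $r\to0$, and then $M\to\infty$. This proves (iii). $\blacksquare$

\vskip0.5cm
{\large Appendix B.}
\vskip0.2cm

\textbf{Proof of Theorem 4.4.} Identify $R^2$ with the complex plane. Let $\varphi=\arctan$ and $\Delta=y-(\varphi(x),0)$.

(1) \emph{The coefficients.} For $A>0$ choose a multiple $c_0\geq A+2$ of $2\pi$, and put
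\[
\phi(s,\vartheta)=c_0+A\sin s+\sin(\vartheta-A\sin s).
\]
Its values lie in $[1,\bar\sigma]$, where $\bar\sigma=c_0+A+1$. Let $\mu(\vartheta)$ be the mean over $s\in[0,2\pi]$ of $\cos(\vartheta-\phi(s,\vartheta))$. As $A\to\infty$, $A\sin s$ becomes uniformly distributed modulo $2\pi$. Hence, uniformly in $\vartheta$,
\[
\mu(\vartheta)\to\frac1{2\pi}\int_0^{2\pi}\cos(\chi-\sin\chi)d\chi=J_1(1)>0.4,
\]
where $J_1$ is the Bessel function. Fix $A$ with $\mu\geq0.4$. Let $\psi$ be a smooth doubly periodic function with $\psi_s=\mu(\vartheta)-\cos(\vartheta-\phi)$, and let $\varepsilon>0$ be small in terms of $\psi$.

Put $r_j=8^{-j}$. By Tietze's theorem there is a continuous function $\sigma^*(t,\Delta)\in[1,\bar\sigma]$, defined for $\Delta\neq0$, such that
\[
\sigma^*(t,\Delta)=\phi\big(t/(\varepsilon r_j),\arg\Delta\big)\quad\text{when }r_j/2\leq|\Delta|\leq2r_j .
\]
Take the point nearest to $\sigma^*(t,\Delta)$ in the interval with endpoints $(z_1\pm4|\Delta|^{1/2})/\varphi'(x)$, and project it onto $[1,\bar\sigma]$. Call the result $\sigma(t,x,y,z)$. The interval shrinks to a point as $\Delta\to0$, so $\sigma$ is defined and continuous everywhere. For $\Delta\neq0$ the construction gives
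\begin{equation}
\sigma=\sigma^*(t,\Delta)\quad\text{or}\quad|z_1-\varphi'(x)\sigma|\geq4|\Delta|^{1/2}. \tag{B.1}
\end{equation}
Let $f=-(\frac12\varphi''(x)\sigma^2,0)-e^{i\sigma}$ and $g=(\varphi,0)$.

(2) \emph{Nonexistence.} For a weak solution, $\Delta(t)=Y(t)-(\varphi(X(t)),0)$ is bounded, and
\[
d\Delta=e^{i\sigma}dt+\hat Z\,dW,\qquad\Delta(T)=0,\qquad\hat Z=Z-(\varphi'(X)\sigma,0).
\]
Fix $r=r_j$ and put $V(t,\Delta)=|\Delta|\big(1+\varepsilon\psi(t/(\varepsilon r),\arg\Delta)\big)$. With $\vartheta=\arg\Delta$, and for $\Delta\neq0$,
\[
V_t=\frac{|\Delta|}r\big(\mu(\vartheta)-\cos(\vartheta-\phi)\big),\qquad\nabla V=e^{i\vartheta}+O(\varepsilon),\qquad\nabla^2(V^2)\geq I .
\]
The error terms do not depend on $r$. The drift of $V^2(t,\Delta(t))$ is therefore at least
\[
2V(V_t+\nabla V\cdot e^{i\sigma})+\tfrac12|\hat Z|^2 .
\]

On $\{r\leq V\leq(1+\varepsilon)r\}$ we have $|\Delta|/r=1+O(\varepsilon)$. In the first case of (B.1), $V_t+\nabla V\cdot e^{i\sigma}=\mu+O(\varepsilon)>0$. In the second case, the drift is at least $(-6+8+O(\varepsilon))|\Delta|>0$. On $\{V>(1+\varepsilon)r\}$ the drift is at least $-C_r(V^2-r^2)$, for some constant $C_r$.

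Put $U=(V^2-r^2)^+$. Tanaka's formula and $U(T)=0$ give $EU(t)\leq C_r\int_t^TEU(s)ds$. By Gronwall's inequality, $V\leq r_j$. Letting $j\to\infty$, we obtain $\Delta\equiv0$. Its drift $e^{i\sigma}$ must then vanish, which is impossible. $\blacksquare$

\begin{thebibliography}{99}
\bibitem{am} F. Antonelli and J. Ma, Weak solutions of forward-backward SDE's, Stoch. Anal. Appl. 21 (2003), 493--514.
\bibitem{cmy} J. Chen, J. Ma and H. Yin, Forward-backward SDEs with discontinuous coefficients, Stoch. Anal. Appl. 36 (2018), 274--294.
\bibitem{cks} M. G. Crandall, M. Kocan and A. \'Swi\c{e}ch, $L^p$-theory for fully nonlinear uniformly parabolic equations, Comm. Partial Differential Equations 25 (2000), 1997--2053.
\bibitem{da} J.-P. Daniel, Quadratic expansions and partial regularity for fully nonlinear uniformly parabolic equations, Calc. Var. Partial Differential Equations 54 (2015); arXiv:1309.3781.
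\bibitem{dg} F. Delarue and G. Guatteri, Weak existence and uniqueness for forward-backward SDEs, Stochastic Process. Appl. 116 (2006), 1712--1742.
\bibitem{ek} L. Escauriaza and C. E. Kenig, Area integral estimates for solutions and normalized adjoint solutions to nondivergence form elliptic equations, Ark. Mat. 31 (1993), 275--296.
\bibitem{fi} A. F. Filippov, Differential Equations with Discontinuous Righthand Sides, Kluwer, 1988.
\bibitem{hp} Y. Hu and S. Peng, Solution of forward-backward stochastic differential equations, Probab. Theory Related Fields 103 (1995), 273--283.
\bibitem{js} J. Jacod and A. N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.
\bibitem{je} R. R. Jensen, Uniformly elliptic PDEs with bounded, measurable coefficients, J. Fourier Anal. Appl. 2 (1995), 237--259.
\bibitem{ji} S. Ji, Dual method for continuous-time Markowitz's problems with nonlinear wealth equations, arXiv:0806.4834.
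\bibitem{jjs} S. Ji, H. Jin and X. Shi, Mean-variance portfolio selection with nonlinear wealth dynamics and random coefficients, arXiv:1705.06141.
\bibitem{jp} S. Ji and S. Peng, Terminal perturbation method for the backward approach to continuous time mean-variance portfolio selection, Stochastic Process. Appl. 118 (2008), 952--967.
\bibitem{ki} S. Kinoshita, On essential components of the set of fixed points, Osaka Math. J. 4 (1952), 19--22.
\bibitem{k80} N. V. Krylov, Controlled Diffusion Processes, Springer, 1980.
\bibitem{k87} N. V. Krylov, Nonlinear Elliptic and Parabolic Equations of the Second Order, Reidel, 1987.
\bibitem{k12} N. V. Krylov, Some $L_p$-estimates for elliptic and parabolic operators with measurable coefficients, Discrete Contin. Dyn. Syst. Ser. B 17 (2012); arXiv:1201.4573.
\bibitem{ks} N. V. Krylov and M. V. Safonov, A certain property of solutions of parabolic equations with measurable coefficients, Math. USSR Izv. 16 (1981), 151--164.
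\bibitem{lmt} P. Luo, O. Menoukeu-Pamen and L. Tangpi, Strong solutions of forward-backward stochastic differential equations with measurable coefficients, Stochastic Process. Appl. 144 (2022), 1--22.
\bibitem{mpy} J. Ma, P. Protter and J. Yong, Solving forward-backward stochastic differential equations explicitly: a four step scheme, Probab. Theory Related Fields 98 (1994), 339--359.
\bibitem{mzz} J. Ma, J. Zhang and Z. Zheng, Weak solutions for forward-backward SDEs: a martingale problem approach, Ann. Probab. 36 (2008), 2092--2125.
\bibitem{nx} K. Nam and Y. Xu, Coupled FBSDEs with measurable coefficients and its application to parabolic PDEs, arXiv:2110.04641.
\bibitem{wz} H. Wang and J. Zhang, Forward backward SDEs in weak formulation, Math. Control Relat. Fields 8 (2018); arXiv:1712.08982.
\bibitem{wa} L. Wang, On the regularity theory of fully nonlinear parabolic equations I, Comm. Pure Appl. Math. 45 (1992), 27--76.
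\end{thebibliography}

\end{document}
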